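\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[a4paper,margin=25mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\C}{\mathcal C}
\newcommand{\V}{\mathcal V}
\newcommand{\N}{\mathcal N}
\newcommand{\G}{\mathsf G}
\newcommand{\dd}[1]{\frac{d#1}{2\pi i}}

\begin{document}
\title{\bf The Phase Diagram of Singular Values for Products of Truncated Unitary Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the $k$-th largest singular value, and its neighbours, for a product of $M$ independent truncated Haar unitary matrices of width $n$, in the nondegenerate case where no singular value equals one. Gu and Liu described a transition between Gaussian, critical and GUE statistics by a depth-to-width ratio. We use an explicit ratio $\gamma_k$ that depends on the index, and prove estimates whose constants do not depend on $n$, $M$, $k$ or the sizes of the factors. Under a connectedness condition on the sizes, satisfied by all square factors, this gives a phase diagram as $n\to\infty$ for every sequence of indices and every growth of $M$, both edges included. For individual singular values we prove a joint Berry--Esseen bound when $\gamma_k$ is large and, under the connectedness condition, a central limit theorem with logarithmic variance when $\gamma_k\to0$.
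\end{abstract}

\section{Introduction and main results}

\subsection{Introduction}
Singular values of products of $M$ independent $n\times n$ random matrices have been studied since Furstenberg and Kesten \cite{FK}. For complex Ginibre factors, their logarithms become independent Gaussians when $M\to\infty$ with $n$ fixed \cite{ABK14}. When $n\to\infty$ with $M$ fixed, one finds the sine and Airy kernels \cite{LWZ} and, at the origin, Meijer $G$-kernels \cite{KZ}. Akemann, Burda and Kieburg \cite{ABK19} and Liu, Wang and Wang \cite{LWW} joined these limits through the depth-to-width ratio (DWR) $M/n$.
\begin{itemize}
\item {\bf High DWR}: the singular values separate and are log-normal.
\item {\bf Moderate DWR}: one-parameter critical kernels describe the bulk and the upper edge.
\item {\bf Low DWR}: the bulk and the upper edge have GUE statistics.
\end{itemize}
Several further developments are close to our subject.
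\begin{itemize}
\item[(i)] For square Ginibre factors, a non-rigorous saddle point analysis in \cite{ABK20} shows that the transition parameter varies with the index of the singular value. This idea is our starting point.
\item[(ii)] Ahn obtained the critical limit at the upper edge for truncated unitary factors \cite{A1} and for a large class of invariant factors \cite{A2}. Gu treated rectangular Ginibre factors at the upper edge \cite{G1} and, for a special class of sizes, in the bulk \cite{G2}.
\item[(iii)] Hanin and Paouris \cite{HP} proved non-asymptotic normal approximations for real Ginibre factors when $M$ is large compared with $n$.
\item[(iv)] Critical processes also arise from Dyson Brownian motion with equidistant initial points, for which Johansson \cite{J} found saturation of the number variance; see also \cite{B}.
\end{itemize}

We work with the following model.
\begin{itemize}
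\item {\bf Truncated product model:} $Y_M=T_M\cdots T_1$. Here $v_0=0$, $v_j\ge0$, and $T_j$ is the $(n+v_j)\times(n+v_{j-1})$ corner of a Haar unitary matrix of size $m_j$, with $m_j\ge n+v_{j-1}$ and $m_j>n+v_j$. The factors are independent.
\end{itemize}
Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\log(Y_M^*Y_M)$. We collect the dimensions in a multiset and a rational function,
\[
B=\biguplus_{j=1}^M\{n+v_j,\dots,m_j-1\},\qquad L=|B|,\qquad R(z)=\frac{z(z+1)\cdots(z+n-1)}{\prod_{b\in B}(z+b)}.
\]
{\bf Throughout the paper $L\ge n$}; otherwise $Y_M$ has the singular value $1$. Extending \cite{KKS}, Claeys, Kuijlaars and Wang \cite[Theorem 2.19]{CKW} proved that the $\lambda_k$ then form a determinantal process on $(-\infty,0)$. In logarithmic variables, and up to conjugation, their kernel is
\begin{equation}\label{K}
K_n(x,y)=\oint_{\C}\dd s\oint_\Sigma\dd t\,\frac{e^{xt-ys}}{s-t}\,\frac{R(s)}{R(t)},
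\end{equation}
where $\C$ and $\Sigma$ are positively oriented, mutually exterior contours around the poles and the zeros of $R$, respectively.

The closest earlier work is that of Gu and Liu \cite{GL}, who formulated the three phases for this model in terms of
\[
\Delta_{M,n}=\sum_{j=0}^M\frac1{n+v_j}-\sum_{j=1}^M\frac1{m_j}.
\]
Their results are limits of the kernel. The Gaussian limit assumes $\Delta_{M,n}\to\infty$, and the critical bulk limit concerns indices proportional to $n$. The sine kernel is obtained when all $v_j/n\to0$ and all $m_j/n$ have a common limit. We shall see that the three phases can coexist in one matrix, and we determine where each of them lies.

\medskip
\noindent{\bf Notations:}
\begin{itemize}
\item $\psi=\Gamma'/\Gamma$, $\Phi$ is the standard normal distribution function, and $N(x)=\#\{k:\lambda_k\le x\}$.
\item The constants $c,C>0$, and those in $O(\cdot)$, $\lesssim$, $\asymp$, are absolute. In a statement containing a number $T\ge1$, and in its proof, they may depend on $T$.
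\end{itemize}

\subsection{Main results}
For $1\le k\le n$ define a centre and a \emph{local DWR} by
\begin{align*}
\mu_k&=\psi(n+1-k)-\psi(k)-\sum_{b\in B}\frac1{b+1-k},\\
\gamma_k&=\psi'(n+1-k)+\psi'(k)+\sum_{b\in B}\frac1{(b+1-k)^2}.
\end{align*}
Put $d_k=\min(k,n+1-k)$, so that $\gamma_k>1/d_k$. The two edges have the ratios
\[
\Delta^+=\frac1n+\sum_{b\in B}\frac1{b(b+1)}=\Delta_{M,n},\qquad \Delta^-=\frac1n+\sum_{b\in B}\frac1{(b+1-n)^2}.
\]

\begin{theorem}{\bf(Normality)}\label{T1}
For every $I\subset\{1,\dots,n\}$ and all real $\xi_k$,
\begin{equation}\label{BE}
\Big|\PP\big(\lambda_k\le\mu_k+\xi_k\sqrt{\gamma_k}\ \text{ for all }k\in I\big)-\prod_{k\in I}\Phi(\xi_k)\Big|\le C\sum_{k\in I}\gamma_k^{-1/2}.
\end{equation}
Moreover, if $\gamma_k\ge C$ and $|x|,|y|\le c\gamma_k$, then
\begin{equation}\label{GK}
e^{(k-1)(x-y)}K_n(\mu_k+x,\mu_k+y)=\frac{e^{-y^2/(2\gamma_k)}}{\sqrt{2\pi\gamma_k}}+O(\gamma_k^{-1}).
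\end{equation}
\end{theorem}

Let $\V$ consist of the two rays $\arg s=\pm2\pi/3$, oriented upwards. For a meromorphic function $W$ whose zeros are simple and lie in $\mathbb Z$, write
\[
K[W](x,y)=\sum_{j:\,W(j)=0}\frac{e^{jx}}{W'(j)}\int_\V\frac{W(s)e^{-ys}}{s-j}\dd s.
\]
The critical kernels of \cite{ABK19,LWW} are
\[
K^{\mathtt{(bulk)}}_{\mathtt{crit}}(\cdot,\cdot\,;\gamma)=K\big[e^{\gamma s^2/2}\sin\pi s\big],\qquad
K^{\mathtt{(edge)}}_{\mathtt{crit}}(\cdot,\cdot\,;\gamma)=K\big[e^{\gamma s^2/2}/\Gamma(s)\big].
\]
The forms used in \cite{GL} follow from $\frac{\sin\pi z}{\pi z}=\frac12\int_{-1}^1e^{i\pi uz}du$ and from the residue theorem, respectively.

\begin{theorem}{\bf(Criticality)}\label{T2}
The following hold uniformly for $|x|,|y|\le T$.

\noindent$\mathtt{(i)}$ {\bf(Bulk)} If $1/T\le\gamma_k\le T$ and $d_k\ge C$, then $\E N(\mu_k)=n-k+O(1)$ and
\[
e^{(k-1)(x-y)}K_n(\mu_k+x,\mu_k+y)=K^{\mathtt{(bulk)}}_{\mathtt{crit}}(x,y;\gamma_k)+O(1/d_k).
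\]
$\mathtt{(ii)}$ {\bf(Upper edge)} If $1/T\le\Delta^+\le T$, $n\ge C$ and $\mu=\mu_1+\psi(1)$, then
\[
K_n(\mu+x,\mu+y)=K^{\mathtt{(edge)}}_{\mathtt{crit}}(x,y;\Delta^+)+O(1/n).
\]
$\mathtt{(iii)}$ {\bf(Lower edge)} Let $n\to\infty$ and $\Delta^-\to\gamma\in(0,\infty)$. Suppose that for each $r\ge1$ the multiplicity of $n-1+r$ in $B$ tends to $a_r$. Put $\mu=\mu_n-\psi(1)$ and
\[
\phi(s)=\exp\Big(\frac{s^2}2\Big(\gamma-\sum_{r\ge1}\frac{a_r}{r^2}\Big)\Big)\prod_{r\ge1}\Big(\frac{e^{s/r}}{1+s/r}\Big)^{a_r}.
\]
Then $e^{(n-1)(x-y)}K_n(\mu+x,\mu+y)\to K[\phi(s)/\Gamma(-s)](x,y)$.
\end{theorem}

The family in $\mathtt{(iii)}$ contains the Meijer $G$-kernels of \cite{KZ,KKS}; see \cite{CZ} for related hard edge kernels.

For the third phase, gaps in $B$ matter. Let
\[
\mathcal S=\big\{n-\#\{b\in B:b<q\}:\ q\in\mathbb Z\setminus B,\ q>\min B\big\},\qquad \delta_k=1+\operatorname{dist}(k,\mathcal S).
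\]
The set $\mathcal S$ contains $n-L$ and has at most $M$ elements. We call the dimensions \emph{connected} if $\bigcup_{j=1}^M[n+v_j,m_j]$ is an interval. This holds for arbitrary $m_j$ when $v_1=\dots=v_M$, in particular for square factors. For connected dimensions,
\begin{equation}\label{conn}
\mathcal S=\{n-L\},\qquad \delta_k=1+k+L-n,\qquad\text{and so}\quad 1/\delta_k\le\gamma_k\quad(1\le k\le n).
\end{equation}

The scalings come from $f=R'/R$; the following facts are checked in Section \ref{S3}. For $x<0$, the equation $f(z)=x$ has at most one root $w(x)$ in the upper half-plane $\mathbb C_+$. Put $\rho(x)=\Im w(x)/\pi$, and $\rho(x)=0$ if there is no such root. Then $\rho$ has total mass $n$, and we define $x_k$ and $\rho_k>0$ by
\[
\int_{x_k}^0\rho(x)\,dx=k-\tfrac12,\qquad\rho_k=\rho(x_k).
\]
The function $f$ has one critical point $w_-$ in $(-\min B,1-n)$ and, if $L>n$, one critical point $w_+$ in $(0,\infty)$. Put $x_\pm=f(w_\pm)$ and $\rho_\pm=(f''(w_\pm)/2)^{-1/3}$, with the real cube root, so that $\rho_-<0<\rho_+$.

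\begin{theorem}{\bf(GUE statistics)}\label{T3}
Parts $\mathtt{(i)}$ and $\mathtt{(ii)}$ hold uniformly for $|\xi|,|\eta|\le T$.

\noindent$\mathtt{(i)}$ {\bf(Bulk)} If $\varepsilon_k:=\gamma_k+1/\delta_k\le c$, then $\E N(x_k)=n-k+O(1)$ and
\[
\frac{e^{-(\xi-\eta)\Re w(x_k)/\rho_k}}{\rho_k}K_n\Big(x_k+\frac\xi{\rho_k},x_k+\frac\eta{\rho_k}\Big)=\frac{\sin\pi(\xi-\eta)}{\pi(\xi-\eta)}+O(\varepsilon_k).
\]
$\mathtt{(ii)}$ {\bf(Edges)} Let $\varepsilon_+=\Delta^++1/\delta_0$ and $\varepsilon_-=\Delta^-+1/\delta_n$. For either sign, if $\varepsilon_\pm\le c$, then
\[
\frac{e^{-(\xi-\eta)w_\pm/\rho_\pm}}{|\rho_\pm|}K_n\Big(x_\pm+\frac\xi{\rho_\pm},x_\pm+\frac\eta{\rho_\pm}\Big)=K_{\mathtt{Ai}}(\xi,\eta)+O(\varepsilon_\pm^{1/3}),
\]
where $K_{\mathtt{Ai}}$ is the Airy kernel. The variables $\rho_+(\lambda_1-x_+)$ and $\rho_-(\lambda_n-x_-)$ converge to the GUE Tracy--Widom law as $\varepsilon_+\to0$ and $\varepsilon_-\to0$, respectively.

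\noindent$\mathtt{(iii)}$ {\bf(A single singular value)} Suppose that $\gamma_k\to0$ and that $\gamma_k\delta_k$ stays bounded away from zero, as it does for connected dimensions. Then
\[
\pi\rho_k\sqrt{\frac2{\log(1/\gamma_k)}}\;(\lambda_k-x_k)
\]
converges in law to a standard normal variable.
\end{theorem}

One regime remains, in which the largest singular values feel the bound $\|Y_M\|\le1$.

\begin{theorem}{\bf(Hard upper edge)}\label{T4}
Let the dimensions be connected, $a:=L-n\le T$, $n\ge C$ and $A=n^2/2+\sum_{b\in B}(b-n+\frac12)$. Uniformly for $\xi,\eta\in(0,T]$,
\[
\frac1AK_n\Big(-\frac\xi A,-\frac\eta A\Big)=\Big(\frac\eta\xi\Big)^{a/2}\int_0^1J_a(2\sqrt{u\xi})J_a(2\sqrt{u\eta})\,du+O(1/n).
\]
\end{theorem}

\begin{corollary}{\bf(Phase diagram)}
Let $n\to\infty$, with arbitrary $M=M(n)\ge1$, arbitrary connected dimensions and an arbitrary index $k=k(n)$. Every subsequence has a further subsequence that falls in one cell of the table, and has the limit named there in the sense of Theorems \ref{T1}--\ref{T4}.
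\begin{center}\small\upshape
\begin{tabular}{l|c|l|l|l}
position&ratio&ratio $\to0$&ratio $\to\gamma\in(0,\infty)$&ratio $\to\infty$\\\hline
$k$ fixed&$\Delta^+$&Airy if $L-n\to\infty$,&$K^{\mathtt{(edge)}}_{\mathtt{crit}}$&Gaussian\\
&&Bessel if $L-n$ is fixed&&\\
$k,\,n-k\to\infty$&$\gamma_k$&sine&$K^{\mathtt{(bulk)}}_{\mathtt{crit}}$&Gaussian\\
$n-k$ fixed&$\Delta^-$&Airy&$K[\phi(s)/\Gamma(-s)]$&Gaussian
\end{tabular}
\end{center}
\end{corollary}

\begin{proof}
Use \eqref{conn}, a diagonal argument for the multiplicities in Theorem \ref{T2}\,$\mathtt{(iii)}$, and the inequalities $\gamma_k\ge\Delta^+$ and $\gamma_k\ge(n+1-k)^{-2}\Delta^-$.
\end{proof}

\begin{remark}
For $v_j=0$ and $m_j=2n$ we have $\gamma_k\asymp1/k+M/(n+1-k)$. Let $1\ll M\ll n$, so that $\Delta_{M,n}\to0$. The statistics are Gaussian for $n-k\ll M$, critical for $n-k\asymp M$, and of sine type for $n-k\gg M$, $k\gg1$. This is the picture predicted for Ginibre factors in \cite{ABK20}. For $k\sim n/2$, the fluctuations of $\lambda_k$ are of the order of $\sqrt{\log(n/M)}$ spacings, whereas the order for the GUE is $\sqrt{\log n}$ \cite{Gus}.
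\end{remark}

\begin{remark}
The terms $1/\delta_k$ cannot be omitted. For $M=1$, $v_1=0$, $m_1=2n+1$ we have $\Delta_{M,n}\to0$, but the upper edge is of Bessel type. So \cite[Theorem 1.3\,(i)]{GL} needs an additional hypothesis, such as $\delta_0\to\infty$.

For the bulk, take $M=n$ and $m_j=b_j+1$, with $b_j=n+v_j$ increasing. By \eqref{K} the joint density is proportional to $\det[e^{(1-j)\lambda_l}]\det[e^{b_j\lambda_l}]$. Fix $n$ and let $b_1$ and all $b_{j+1}/b_j$ tend to infinity. By dominated convergence, the variables $-b_{n+1-k}\lambda_k$ become independent with laws $\mathrm{Gamma}(k)$. The points thus separate, although $\gamma_k\lesssim1/d_k$. For disconnected dimensions we do not classify the limits with $\gamma_k\to0$ at bounded distance from $\mathcal S$.
\end{remark}

Splitting off $\sin\pi s$ in the first two phases follows \cite{LWW,ABK20,GL}, and the sine kernel comes from crossing contours as in \cite{LWZ}. Two new ingredients remove the restrictions on the dimensions. The first is a factorization of $f-x$ into the derivative of the GUE action and a function with imaginary part of one sign. It produces descent contours with absolute constants, with no parameterization of the density. The second is a lemma that locates the index of a saddle point, and so compares its strength with $1/\gamma_k$. Since $K_n$ is not Hermitian, the usual route to Theorem \ref{T3}\,$\mathtt{(iii)}$, as in \cite{Gus}, is not available. We use instead an elementary version of the methods of \cite{IIKS,DZ}.

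Section \ref{S2} contains the proofs of Theorems \ref{T1}, \ref{T2} and \ref{T4}, and Section \ref{S3} that of Theorem \ref{T3}.

\section{Proofs of Theorems \ref{T1}, \ref{T2} and \ref{T4}}\label{S2}
Write $\alpha_j=1-j$, $1\le j\le n$, for the zeros of $R$, and $\beta=-b$ for its poles. Taking residues in $t$ gives $K_n(x,y)=\sum_jp_j(x)q_j(y)$, where
\[
p_j(x)=\frac{e^{\alpha_jx}}{R'(\alpha_j)},\qquad q_j(y)=\oint_\C\frac{R(s)e^{-ys}}{s-\alpha_j}\dd s.
\]
Hence $\E\prod_j(1+\varphi(\lambda_j))=\det(\delta_{jl}+\int\varphi p_jq_l)$ for bounded $\varphi$. With $\C\subset\{\Re s<\alpha_n\}$,
\begin{equation}\label{G}
\G_{jl}(x):=\int_{-\infty}^xp_jq_l=-\frac{e^{\alpha_jx}}{R'(\alpha_j)}\oint_\C\frac{R(s)e^{-xs}}{(s-\alpha_j)(s-\alpha_l)}\dd s,\qquad\E N(x)=\operatorname{tr}\G(x).
\end{equation}

We also need \eqref{K} for simple closed contours that are nested or meet non-tangentially, with $\C$ still enclosing all poles and $\Sigma$ all zeros. In that case
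\begin{equation}\label{cross}
K_n(x,y)=\oint_\C\dd s\oint_\Sigma\dd t\,\frac{e^{xt-ys}}{s-t}\frac{R(s)}{R(t)}-\int_{\Sigma\cap\operatorname{int}\C}e^{(x-y)t}\dd t.
\end{equation}
Indeed, the last term cancels the residue at $s=t$. The remaining residues in $s$, divided by $R(t)$, have poles only at the $\alpha_j$, so $\Sigma$ may be moved back to its original position.

Now fix $k$ and write $\gamma=\gamma_k$, $d=d_k$, $d'=n+1-k$ and $E(z)=(1+z)e^{-z}$. Let
\begin{equation}\label{W}
W(z)=\frac{R(\alpha_k+z)e^{-\mu_kz}}{R'(\alpha_k)}=z\,\frac{\prod_{-k<r<d',\,r\ne0}E(z/r)}{\prod_{b\in B}E(z/(b+1-k))}=\frac{\sin\pi z}\pi\,\Pi(z).
\end{equation}
Here $\Pi(z)=\prod_{r\in\mathcal R}E(z/r)^{-1}$, and the multiset $\mathcal R$ consists of the numbers $b+1-k$ and the integers outside $(-k,d')$. The zeros of $W$ are $z_j=k-j$, and $|W'(z_j)|=\Pi(z_j)$. Opening $\C$ to the left gives
\begin{equation}\label{KW}
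e^{(k-1)(x-y)}K_n(\mu_k+x,\mu_k+y)=K[W](x,y)
\end{equation}
whenever both arguments of $K_n$ are negative. Since $R$ is rational, $\mu_k+y<0$ holds exactly when $W(s)e^{-ys}$ decays exponentially along $\V$. The estimates below therefore also verify this condition.

We have $\sum_{\mathcal R}r^{-2}=\gamma$, and $|r|\ge d$ on $\mathcal R$. On the interval $(-d',k)$, the function $(\log\Pi)''=\sum(r+z)^{-2}$ is positive, and it is at least $\gamma/4$ when $|z|\le d$. Consequently
\begin{equation}\label{Pi}
\log\Pi(z)=\frac{\gamma z^2}2+O\Big(\frac{\gamma|z|^3}d\Big)\quad(|z|\le d/2),\qquad\log\Pi(z_j)\ge\frac\gamma8|z_j|\min(|z_j|,d).
\end{equation}

\subsection{Proof of Theorem \ref{T1}}
The following bound is proved at the end of this subsection.

\begin{lemma}\label{ray}
For $s\in\V$ and $m=\min(|s|,d')$,
\[
\log|W(s)/s|\le|s|\Big(C\log(1+m)-cm\sum_{b\in B}(b+1-k)^{-2}\Big).
\]
The sum is at least $\gamma-4/d$. If $k=n$ and $|s|\ge1$, then also $\log|W(s)/s|\le|s|(C-\frac14\log\min(|s|,n))$.
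\end{lemma}

\begin{proof}[Proof of Theorem \ref{T1}]
We may assume that $\varepsilon=\sum_{k\in I}\gamma_k^{-1/2}$ is small. First fix $k$ with $\gamma$ large. For a small absolute $s_0$, replace $\V\cap\{|s|\le s_0\}$ by the segment $[-is_0,is_0]$ and two short arcs of $|s|=s_0$, and call the new contour $\V'$. By \eqref{Pi} and Lemma \ref{ray}, there is $c_1\in(0,1/16]$ such that for $|y|\le c_1\gamma$ and $s\in\V'$,
\begin{equation}\label{dom}
|W(s)e^{-ys}/s|\le e^{-c\gamma|s|\min(|s|,1)},\qquad e^{yz_j}/\Pi(z_j)\le e^{-\gamma|z_j|/16}.
\end{equation}
On $\V'$ we also have $|s-z_j|\gtrsim|s|+|z_j|$, and
\begin{equation}\label{loc}
W(s)/s=e^{\gamma s^2/2}\big(1+O(|s|^2+\gamma|s|^3)\big)\qquad(|s|\le\gamma^{-1/3}).
\end{equation}
In \eqref{KW}, the terms with $j\ne k$ sum to $O(e^{-c\gamma})$ by \eqref{dom}. The term $j=k$ gives \eqref{GK} by \eqref{loc}.

Next move the contour in \eqref{G} to $\alpha_k+\V'$. A pole is crossed only when $j=l>k$. So for $(j,l)\ne(k,k)$,
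\begin{equation}\label{GW}
\G_{jl}(\mu_k+y)=\mathbf 1_{j=l>k}-\frac{e^{yz_j}}{W'(z_j)}\int_{\V'}\frac{W(s)e^{-ys}}{(s-z_j)(s-z_l)}\dd s.
\end{equation}
By \eqref{dom}, the last term is $O\big(\gamma^{-1/2}e^{-\gamma|z_j|/16}/(1+|z_l|)\big)$. For $j=l=k$ the formula holds with the contour passing to the left of $0$. If $W(s)/s$ is replaced there by $e^{\gamma s^2/2}$, the result is $\Phi(y/\sqrt\gamma)$. The difference of the two integrands has no pole at $0$, and its integral over $\V'$ is $O(\gamma^{-1/2})$ by \eqref{dom} and \eqref{loc}. Let $\|\cdot\|$ be the sum of the Euclidean norms of the rows of a matrix. We have shown that
\begin{equation}\label{diag}
\big\|\G(\mu_k+y)-\operatorname{diag}\big(0,\dots,0,\Phi(y/\sqrt\gamma),1,\dots,1\big)\big\|\lesssim\gamma^{-1/2},
\end{equation}
with $\Phi$ in position $k$.

Let $X_k=\mu_k+\xi_k\sqrt{\gamma_k}$, and suppose first that $|\xi_k|\le c_1\sqrt{\gamma_k}$ for all $k\in I$. Regarding the index as a real variable, we have $\mu_k-\mu_l=\int_k^l\gamma_t\,dt\ge\frac14\max(\gamma_k,\gamma_l)$ for $k<l$. Hence $X_k$ decreases in $k$. For $|\omega_k|=1$ put $a_k=(\omega_k-1)\prod_{l\in I,\,l<k}\omega_l$. Telescoping gives
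\[
\E\prod_{k\in I}\omega_k^{N(X_k)}=\det\Big(1+\sum_{k\in I}a_k\G(X_k)\Big).
\]
Replacing each $\G(X_k)$ by the matrix in \eqref{diag} gives a diagonal matrix with entries of modulus at most $1$, and with determinant
\[
\prod_{k\in I}\omega_k^{n-k}\big(1-\Phi(\xi_k)+\omega_k\Phi(\xi_k)\big).
\]
By multilinearity in the rows and Hadamard's inequality, the replacement changes the determinant by at most $e^{C\varepsilon}-1$. Fourier inversion yields
\[
\PP\big(N(X_k)=n+1-k\ \text{ for all }k\in I\big)=\prod_{k\in I}\Phi(\xi_k)+O(\varepsilon).
\]
For a single index it also shows that $N(X_k)\in\{n-k,n+1-k\}$ with probability $1-O(\gamma_k^{-1/2})$. Since $\lambda_k\le X_k$ means $N(X_k)\ge n+1-k$, this proves \eqref{BE} in the range considered. For general $\xi_k$, truncate at $\pm c_1\sqrt{\gamma_k}$. By the case of a single index, this changes both terms in \eqref{BE} by $O(\varepsilon)$.
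\end{proof}

\begin{proof}[Proof of Lemma \ref{ray}]
Put $e_\pm(t)=\log|E(\pm te^{2\pi i/3})|=\frac12\log(1\mp t+t^2)\pm t/2$ for $t\ge0$. Since $e_+'(t)=(t+t^2)/(2-2t+2t^2)$, we have $e_+(t)\asymp\min(t^2,t)$. Also $e_-(t)\le C\min(t^2,1)$ and $e_-(t)\le C-t/4$. In \eqref{W}, the numerator therefore contributes at most
\[
C\sum_{r\ge1}\min\Big(\frac{|s|^2}{r^2},1\Big)+C\sum_{1\le r<d'}\min\Big(\frac{|s|^2}{r^2},\frac{|s|}r\Big)\lesssim|s|\log(1+m).
\]
Each $r=b+1-k$ is at least $d'$, so $e_+(|s|/r)\gtrsim|s|m/r^2$. This gives the first bound, and $\psi'(j)\le2/j$ gives the bound on the sum. For $k=n$, discard the denominator and use $e_-(t)\le C-t/4$ for the factors with $|r|\le|s|$.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}
\begin{proof}[Proof of Theorem \ref{T2}]
$\mathtt{(i)}$ For large $d$, Lemma \ref{ray} gives $|W(s)/s|\lesssim e^{-c|s|\min(|s|,d)}$ on $\V$. Together with \eqref{Pi}, this shows that the part of \eqref{KW} where $|s|$ or $|z_j|$ exceeds $d^{1/3}$ is $O(e^{-cd^{2/3}})$. The same holds for the limiting kernel. On the remaining part,
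\[
\Pi(s)/\Pi(z_j)=e^{\gamma(s^2-z_j^2)/2}\big(1+O((|s|^3+|z_j|^3)/d)\big).
\]
As $\Re s^2=-|s|^2/2$ on $\V$, summation and integration give the error $O(1/d)$.

$\mathtt{(ii)}$ Adding a constant $u$ to the centre multiplies $W(z)$ by $e^{-uz}$. For $k=1$, Weierstrass' product gives $W(z)e^{-\psi(1)z}=\Pi_+(z)/\Gamma(z)$, where $\Pi_+$ is the part of $\Pi$ with $r>0$. These $r$ are at least $n$, and $\sum r^{-2}=\Delta^++O(1/n)$. Thus
\[
\Pi_+(z)=e^{\Delta^+z^2/2}\big(1+O((1+|z|^3)/n)\big)\qquad(|z|\le n^{1/3}).
\]
Since $z_j\le0$, we have $\Pi(z_j)\ge\Pi_+(z_j)\ge e^{cz_j^2}$. Lemma \ref{ray} gives $|W(s)/s|\lesssim e^{-c|s|\min(|s|,n)}$. Now argue as in $\mathtt{(i)}$, with $n$ in place of $d$.

$\mathtt{(iii)}$ For $k=n$, expand the logarithms of the factors with large $r$ to second order. This shows that $W(z)e^{\psi(1)z}\to-\phi(z)/\Gamma(-z)$ locally uniformly away from the negative integers. All factors of $\Pi(z_j)$ are at least $1$, and those with $r=1,2,\dots$ give $\Pi(z_j)\ge z_j!$. This and the last bound of Lemma \ref{ray} justify dominated convergence in \eqref{KW}.

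Finally, in each of the three cases $\sum_j1/\Pi(z_j)$ and $\int|W(s)||ds|$ are bounded, where the integral is over $\V$ indented to the left of $0$. The trace of \eqref{GW} along this contour gives $\E N(\mu_k)=n-k+O(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{T4}}
\begin{proof}[Proof of Theorem \ref{T4}]
Let $z_*=\frac12-n$. Then $A=\sum_r|r-z_*|$, summed over the zeros and poles of $R$. By connectedness the poles lie in an interval of length $L$, so $\max_r|r-z_*|\lesssim A/n$. Therefore
\[
A^aR(z_*+Az)=z^{-a}e^{-1/z}(1+O(1/n))\qquad(|z|\ge1).
\]
In \eqref{cross}, take for $\Sigma$ and $\C$ the circles of radii $A$ and $2A$ about $z_*$. The single integral vanishes, and $z_*/A=O(1/n)$. Up to $O(1/n)$, the rescaled kernel is thus
\[
\oint_{|s|=2}\dd s\oint_{|t|=1}\dd t\,\frac{t^a}{s^a}\,e^{\eta s-\xi t}\,\frac{e^{1/t-1/s}}{s-t}.
\]
The last fraction equals $\frac1{s-t}+\frac1{st}\int_0^1e^{u/t-u/s}du$, and the first term integrates to zero in $t$. The generating function of the Bessel functions evaluates the second.
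\end{proof}

\section{GUE statistics in low local DWR}\label{S3}
Let $r$ run over the zeros and poles of $R$ with multiplicity. Put $\epsilon_r=1$ for a zero and $\epsilon_r=-1$ for a pole, so that $f(z)=\sum_r\epsilon_r/(z-r)$. We treat three kinds of saddle point $w$ together. Each has an order $\nu$, a length $\ell$ and a point $z_*$ separating the zeros from the poles:
\[
\begin{array}{llll}
w\in\mathbb C_+,\ f(w)\in\mathbb R:&\nu=2,&\ell=\Im w,&z_*=\frac12-n;\\
w=w_+:&\nu=3,&\ell=w,&z_*=\frac12-n;\\
w=w_-:&\nu=3,&\ell=\min_r|w-r|,&z_*=w-\ell.
\end{array}
\]
In all cases $|w-r|\ge\ell$, $|w-z_*|\ge\ell$, and
\begin{equation}\label{bal}
\sum_\alpha|w-\alpha|^{-2}=\sum_\beta|w-\beta|^{-2}.
\end{equation}
Put $x=f(w)$ and $F(z)=\sum_r\epsilon_r\log(z-r)-xz$. The basic identity is
\begin{equation}\label{fac}
F'(z)=\frac{(z-w)(z-\bar w)}{z-z_*}\,H(z),\qquad H(z)=\sum_r\frac{|r-z_*|}{|w-r|^2}\,\frac1{z-r}.
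\end{equation}
It holds because the rational function $H$ defined by the first equation vanishes at infinity and has only the displayed simple poles. Since $\Im H<0$ in $\mathbb C_+$, the function $F'$ has no zero there other than $w$. We measure the strength of the saddle by
\[
g=\tfrac12\ell^\nu|F^{(\nu)}(w)|=\ell^3|H(w)|/|w-z_*|.
\]
Letting $z\to\infty$ in \eqref{fac} gives $-x\ge\ell|H(w)|\ge g/\ell$. So for large $g$ the windows in Theorem \ref{T3} lie in $(-\infty,0)$.

We check the facts used to define the scalings. On $(-\min B,1-n)$, $f$ is strictly concave and tends to $-\infty$ at both ends, which gives $w_-$. If $L>n$, then $f(0+)=+\infty$ and $f(z)\sim(n-L)/z$ at infinity, so $f$ has a positive critical point. By \eqref{fac}, $f''>0$ at every such point, so $w_+$ is unique.

For $\rho$ we count roots, as is usual for such actions (see e.g.\ \cite{P}). Let $x<0$. Between consecutive zeros, and between consecutive poles, $f-x$ has an odd number of roots. In each of the other three intervals it has an even number. Exactly two roots are left over. They are either conjugate, or real and in the same interval. With $\theta_r=\arg(w-r)$, define in the first case
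\begin{equation}\label{kappa}
\kappa(x)=\frac1\pi\Im F(w)=\frac1\pi\sum_r\epsilon_r(\theta_r-\sin\theta_r\cos\theta_r).
\end{equation}
In the second case define $\kappa(x)=\N(y)$ for $y$ in that interval, where
\[
\N(y)=\sum_{r>y}\epsilon_r.
\]
The roots depend continuously on $x$, and hence so does $\kappa$. Also $\kappa'=-\rho$, except at the finitely many critical values of $f$. For $x<x_-$ we have $\kappa=n$. If $L>n$, then $\kappa=0$ for $x>x_+$. If $L=n$, then $z^2f(z)$ has a positive limit at infinity, so $\theta_r\to\pi/2$ and $\kappa\to0$ as $x\to0$. Thus $\kappa(x)=\int_x^0\rho$, and the total mass is $n$. Finally $\rho_k>0$, because $k-\frac12$ is not an integer.

\subsection{Proof of Theorem \ref{T3} $\mathtt{(i)}$ and $\mathtt{(ii)}$}
We need two lemmas, whose proofs follow that of the theorem.

\begin{lemma}\label{cont}
There are curves $\Gamma_j$ issuing from $w$ into $\mathbb C_+$ as follows. The curves $\Gamma_1$ and $\Gamma_2$ tend to infinity, eventually within an angle $\pi/7$ of the directions $\pi/4$ and $3\pi/4$, respectively. The curve $\Gamma_3$ ends on $(-\infty,z_*)$. If $\nu=2$, a fourth curve $\Gamma_4$ ends on $(z_*,\infty)$. Let $\ell\sigma$ denote the arc length from $w$ to $z\in\Gamma_j$.
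\begin{itemize}
\item[(a)] $(-1)^{j+1}\Re(F(z)-F(w))\gtrsim g\min(\sigma^\nu,\sigma)$ and $|z-w|\gtrsim\ell\min(\sigma,1)$.
\item[(b)] $|z-z'|\gtrsim|z-w|+|z'-w|$ for $z,z'$ on different curves.
\item[(c)] For $\sigma\le c$ the unit tangent is $e^{i\varphi_j}+O(\sigma)$. If $\nu=2$, these directions form a right-angled cross with $\Gamma_1$ opposite to $\Gamma_3$. At $w_+$, $(\varphi_2,\varphi_3)=(\frac{5\pi}{12},\frac{3\pi}4)$. At $w_-$, $(\varphi_1,\varphi_2)=(\frac\pi4,\frac{7\pi}{12})$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{size}
For $w=w(x_k)$ we have $(1+g)^{-1}\lesssim\varepsilon_k$. For $w=w_\pm$ we have $(1+g)^{-1}\lesssim\varepsilon_\pm$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T3} $\mathtt{(i)}$ and $\mathtt{(ii)}$]
By Lemma \ref{size}, it suffices to obtain the errors $O(1/g)$ and $O(g^{-1/3})$ for large $g$. Let $\widehat\Gamma_j$ be the union of $\Gamma_j$ and its mirror image, and let $X,Y<0$ be the arguments of $K_n$. In \eqref{cross} we take
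\[
(\C,\Sigma)=(\widehat\Gamma_2\cup\widehat\Gamma_4,\ \widehat\Gamma_1\cup\widehat\Gamma_3),\qquad(\widehat\Gamma_2,\widehat\Gamma_3),\qquad(\widehat\Gamma_2,\widehat\Gamma_1)
\]
in the bulk, at $w_+$ and at $w_-$, respectively. The unbounded contours can be closed by large arcs, on which $e^{Xt}$ and $e^{-Ys}$ decay exponentially. At the edges the single integral in \eqref{cross} vanishes. In the bulk it runs along $\widehat\Gamma_3$ from $w$ to $\bar w$. With $u=\Re w$ we get
\begin{equation}\label{split}
e^{-u(X-Y)}K_n(X,Y)=\frac{\sin((X-Y)\Im w)}{\pi(X-Y)}+\int_\C\dd s\int_\Sigma\dd t\,\frac{e^{F(s)-F(t)}}{s-t}\,\frac{e^{(X-x)(t-u)}}{e^{(Y-x)(s-u)}}.
\end{equation}
By (a) and (b), we may restrict both variables to arc length at most $\ell g^{-1/(\nu+1)}$ from $w$ or $\bar w$. The error is $O(\ell\exp(-cg^{1/(\nu+1)}))$.

In the bulk, the parts with $s,t$ in opposite half-planes have $|s-t|\gtrsim\ell$ and contribute $O(\ell/g)$. When both variables are near $w$, use signed arc lengths $\ell\sigma$ and $\ell\tau$. By (a) and (c), the integrand is a bounded constant times
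\[
\ell\,\frac{e^{-g(A_1\sigma^2+A_2\tau^2)}}{\sigma\pm i\tau}\Big(1+O\big(|\sigma|+|\tau|+g|\sigma|^3+g|\tau|^3\big)\Big)\,d\sigma\,d\tau,\qquad\Re A_1,\Re A_2\gtrsim1.
\]
The leading term is odd and integrates to zero. The rest is $O(\ell/g)$, and the same holds near $\bar w$. Since $\rho_k=\ell/\pi$, this proves the kernel estimate in $\mathtt{(i)}$. The estimate of $\E N(x_k)$ is the case $h=0$ of Lemma \ref{mgf} below.

At an edge, put $s=w+\rho_\pm\sigma$ and $t=w+\rho_\pm\tau$, and note that $|\rho_\pm|=\ell g^{-1/3}$. Then $F(s)-F(w)=\sigma^3/3+O(g^{-1/3}|\sigma|^4)$. By (c), the double integral in \eqref{split}, divided by $|\rho_\pm|$, equals
\[
\int\dd\sigma\int\dd\tau\,\frac{e^{\sigma^3/3-\eta\sigma}}{e^{\tau^3/3-\xi\tau}}\,\frac1{\sigma-\tau}+O(g^{-1/3}),
\]
over the upward contours $\arg\sigma=\pm5\pi/12$ and $\arg\tau=\pm3\pi/4$. This integral is $K_{\mathtt{Ai}}(\xi,\eta)$.

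It remains to exclude points far beyond the edge. By \eqref{G}, for mutually exterior contours,
\[
\E N(X)=-\oint_\C\dd s\oint_\Sigma\dd t\,\frac{e^{X(t-s)}}{(s-t)^2}\,\frac{R(s)}{R(t)}.
\]
If instead $\C$ encloses $\Sigma$, the double integral gains $\oint_\Sigma(f-X)\dd t=n$, and so equals $n-\E N(X)$. Use the edge contours, with $\C$ indented along $|\sigma|=1$ to pass to the right of $\sigma=0$. The same estimates show that the expected number of $j$ with $\rho_\pm(\lambda_j-x_\pm)>\xi$ tends to $\int_\xi^\infty K_{\mathtt{Ai}}(y,y)\,dy$. This tends to zero as $\xi\to\infty$. Together with the locally uniform convergence of the kernel, it gives the Tracy--Widom limits.
\end{proof}

\begin{proof}[Proof of Lemma \ref{cont}]
Let $\Psi(z)=\int_w^z(\zeta-w)(\zeta-\bar w)(\zeta-z_*)^{-1}d\zeta$, so that $F'=H\Psi'$.

\emph{Step 1: the map $\Psi$.} In this step we normalize $z_*=0$ and $w=e^{i\theta}$. Then $\Psi(z)=z^2/2-2z\cos\theta+\log z+\mathrm{const}$ is the GUE action. With $h=\theta-\sin\theta\cos\theta$, its imaginary part is $-h$ on $(0,\infty)$ and $\pi-h$ on $(-\infty,0)$.

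For $0<\theta<\pi$, the set $\{\Im\Psi=0\}$ in $\mathbb C_+$ has one end at $0$ and three at infinity, in the directions $0,\pi/2,\pi$. It contains no loop, and $w$ is its only singular point. So it consists of four arcs from $w$ to these ends. They cut $\mathbb C_+$ into sectors $\Omega_1,\dots,\Omega_4$, numbered counterclockwise, with $\Omega_3$ adjacent to $(-\infty,0)$ and $\Omega_4$ to $(0,\infty)$. Along each arc and each half-line, $\Re\Psi$ is strictly monotone, and it is unbounded at $0$ and $\infty$. By the argument principle, $\Psi$ maps the sectors conformally onto
\[
\{\Im p>0\},\qquad\{\Im p<0\},\qquad\{0<\Im p<\pi-h\},\qquad\{-h<\Im p<0\}.
\]
For $\theta=0$ the same holds with $\Omega_4$ absent, and the three sectors have angle $\pi/3$ at $w$. The case $\theta=\pi$ is its mirror image. In all cases $w$ is the only zero of $\Psi$ in $\overline{\mathbb C_+}$.

We claim that, uniformly in $\theta$,
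\begin{equation}\label{key}
|\Psi(z)|\asymp|z-w|\,|\Psi'(z)|\qquad\text{whenever }|\Re\Psi(z)|\le|\Im\Psi(z)|.
\end{equation}
For small $|z-w|$, integration along the segment gives
\[
\frac{w\Psi(z)}{(z-w)^2}=\frac{z-\Re w+2i\Im w}3+O(|z-w||z-\bar w|).
\]
The main term has modulus $\asymp|z-\bar w|$, which proves \eqref{key} there. For large $z$ we have $\Psi\sim z^2/2$ and $\Psi'\sim z$. Small $z$ are excluded, since there $\Re\Psi\to-\infty$ while $\Im\Psi$ is bounded. On the remaining compact set of pairs $(\theta,z)$, both sides of \eqref{key} are continuous and positive.

\emph{Step 2: the function $H$.} We return to the original coordinates. As $-H$ maps $\mathbb C_+$ into itself, the Schwarz--Pick lemma gives
\begin{equation}\label{SP}
|H(z)|\ge|H(z')|\,\frac{\Im z\,\Im z'}{|z-\overline{z'}|^2}\qquad(z,z'\in\mathbb C_+).
\end{equation}
Moreover,
\begin{equation}\label{Hloc}
H(z)=H(w)\big(1+O(|z-w|/\ell)\big)\qquad(|z-w|\le\ell/2).
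\end{equation}
For $\nu=2$ this follows from \eqref{SP} and Cauchy's estimate. At $w_+$ it holds because all terms of $H(w)$ are positive. At $w_-$, use $H(z)=(z-z_*)\sum_r\epsilon_r(w-r)^{-2}(z-r)^{-1}$, in which all terms are negative at $z=w$.

\emph{Step 3: the curves.} Let $Z$ be the inverse of $\Psi$ on $\Omega_j$, and $\epsilon=(-1)^{j+1}$. By Peano's theorem there is a solution of
\[
p'(\tau)=\epsilon\Big(i+\frac{\overline H}{|H|}\big(Z(p(\tau))\big)\Big),\qquad p(0)=0.
\]
Its velocity satisfies $\epsilon\Im p'\ge1$, $|\Re p'|\le1$ and $|p'|\le2$. So $p$ stays in the cone $|\Re p|\le\epsilon\Im p$, and $|p|\asymp\tau$. Continue it until the time $\tau_*$ at which it reaches the far side of the strip; for $j=1,2$ put $\tau_*=\infty$. Let $\Gamma_j$ be the curve $z(\tau)=Z(p(\tau))$. It ends as claimed. Since $\Im H<0$, and by \eqref{key},
\begin{equation}\label{asc}
\epsilon\frac d{d\tau}\Re F=|H|-\Im H\ge\frac12|F'(z)|\Big|\frac{dz}{d\tau}\Big|,\qquad\Big|\frac{dz}{d\tau}\Big|\asymp\frac{|z-w|}\tau.
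\end{equation}
Near $w$ we have $\Psi=\mathrm{const}\cdot(z-w)^\nu(1+O(|z-w|/\ell))$, and $p'=p'(0)(1+O(|z-w|/\ell))$ by \eqref{Hloc}. This gives (c); at $w_\pm$ use $p'(0)=\epsilon(i\pm1)$. Because $|\Psi|\asymp\tau$, a curve that has left the disc $|z-w|\le c\ell$ satisfies $|z-w|\gtrsim\ell$ from then on. This gives the second part of (a).

For $j=3,4$, extend $Z$ by reflection to a univalent map on the strip of double width. For every $j$, the domain of $Z$ then contains the disc of radius $\tau$ about $p(\tau)$. By Koebe's quarter theorem and \eqref{key}, its image contains the disc of radius $c|z-w|$ about $z$. This image misses the other curves, which proves (b). For $\tau\le\tau_*/2$ no extension is needed, and hence $\Im z\gtrsim|z-w|$.

Inside the disc $|z-w|\le c\ell$ we have $|F'|\asymp(g/\ell)\sigma^{\nu-1}$. After leaving it, and for $\tau\le\tau_*/2$, apply \eqref{SP} with $z'=w+ic\ell$ to get $|H(z)|\gtrsim|H(w)|\ell/|z-w|$. There we also have $|z-z_*|\lesssim|z-w||w-z_*|/\ell$. Thus
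\[
|F'(z)|\ge\frac{|z-w|^2}{|z-z_*|}|H(z)|\gtrsim\frac{\ell^2|H(w)|}{|w-z_*|}=\frac g\ell.
\]
Integrating \eqref{asc} proves (a) up to time $\tau_*/2$. By the second part of \eqref{asc} and Gronwall's lemma, the rest of the curve has length $O(|z(\tau_*/2)-w|)$. So (a) extends to it by the monotonicity of $\Re F$.
\end{proof}

For Lemma \ref{size} we first relate the position of a saddle point to its index.

\begin{lemma}\label{index}
Let $\nu=2$. If $y\in\mathbb R$, $|y-\Re w|\le6\ell$ and $|y-z_*|\ge\ell$, then $|\kappa(x)-\N(y)|\lesssim g$.
\end{lemma}

\begin{proof}
Put $\theta_y=\arg(w-y)$ and $\theta_*=\arg(w-z_*)$. The hypotheses give
\[
\sin\theta_y\gtrsim1,\qquad|\sin(\theta_y-\theta_*)|=\frac{\ell|y-z_*|}{|w-y||w-z_*|}\gtrsim1.
\]
Define $\Theta(\theta)=(\theta-\sin\theta\cos\theta)/(\pi\sin^3\theta)$ on $(\theta_y-\pi,\theta_y]$, and extend it by $\Theta(\theta+\pi)=-\Theta(\theta)$. By \eqref{kappa},
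\[
\kappa(x)-\N(y)=\sum_r\epsilon_r\sin^3\theta_r\,\Theta(\theta_r).
\]
The function $\Theta$ is bounded, and Lipschitz in a neighbourhood of $\theta_*$, with absolute constants. Hence $\Theta(\theta)=\Theta(\theta_*)\cos(\theta-\theta_*)+O(|\sin(\theta-\theta_*)|)$. On the other hand, \eqref{bal} gives
\[
\ell^2f'(w)=\sum_r\epsilon_r\sin^2\theta_r\,(1-e^{-2i\theta_r})=2i\sum_r\epsilon_r\sin^3\theta_r\,e^{-i\theta_r}.
\]
So $\sum_r\epsilon_r\sin^3\theta_r\,e^{-i(\theta_r-\theta_*)}$ has modulus $g$. Its real part controls the cosine term. Since $\epsilon_r$ is the sign of $\theta_r-\theta_*$, its imaginary part is $-\sum_r\sin^3\theta_r|\sin(\theta_r-\theta_*)|$, which controls the error term.
\end{proof}

\begin{proof}[Proof of Lemma \ref{size}]
Note that $\N(y)\in\mathcal S\cup\{n\}$ for every integer $y<z_*$ that is not a pole. Put $G=1+g$ and $u=\Re w$. We may assume that $n$ is large.

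\emph{The bulk, $u\ge z_*-4\ell$.} Lemma \ref{index} applies to $y_1=\max(u,z_*)+\ell$ and $y_2=y_1+\ell$. It gives $\max(-y_j,0)=k+O(G)$ for $j=1,2$. If $y_2\ge0$, then $k\lesssim G$, and we are done since $\gamma_k>1/d_k$. Otherwise $\ell\lesssim G$ and $|w-\alpha_k|\le C_1G$ for some $C_1\ge1$. We are also done if $n+1-k\le2C_1G$. In the remaining case $|w-\beta|\ge(\alpha_k-\beta)/2$ for all poles, and at least $G$ zeros lie within $O(G)$ of $w$. Then \eqref{bal} gives $1/G\lesssim\gamma_k$.

\emph{The bulk, $D:=z_*-u>4\ell$.} Now $\N(y)=k+O(G)$ on $[u-\ell,u]$, and
\[
\sum_\beta|w-\beta|^{-2}=\sum_\alpha|w-\alpha|^{-2}\le\sum_{j\ge0}(D+j+\tfrac12)^{-2}\le\min(1/D,\pi^2/2).
\]
If $D\le4$, then $[u,z_*]$ contains $O(1)$ poles, and so $n+1-k\lesssim G$. Let $D>4$. If $\ell\le1$, the display shows that $y=\lfloor u\rfloor$ is not a pole, and $\N(y)=\N(u)$. If $\ell>1$, some integer $y\in[u-\ell,u]$ is not a pole, since otherwise the sum would be at least $1/(4\ell)>1/D$. In both cases $\N(y)\in\mathcal S\cup\{n\}$, whence $\min(\delta_k,n+1-k)\lesssim G$.

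\emph{The upper edge.} Here $g=w^3(w-z_*)^{-1}\sum_r|r-z_*|(w-r)^{-3}$. If $w\le n$, the zeros in $[-w/2,0]$ give $g\gtrsim w$. They also give $1/w\lesssim\sum_bb^{-2}\le2\Delta^+$, by \eqref{bal}.

If $w>n$, put $D=w-z_*\in(n,2w)$ and $t_r=D/(w-r)$. Then $\sum\epsilon_rt_r^2=0$ and $\sum t_r^2|t_r-1|\le8g$. For $\vartheta\in[\frac13,\frac12]$ and $t>0$ we have $|t^2-\mathbf 1_{t>\vartheta}|\le12t^2|t-1|$. Summing over $r$ yields $|\N(y)|\lesssim g$ on $[z_*-2D,z_*-D]$. If this interval contains an integer that is not a pole, then $\min(\delta_0,n)\lesssim G$. If not, $\N$ varies by at least $D-1$ on it, and $n\lesssim G$. Since $1/n\le\Delta^+$, the claim follows.

\emph{The lower edge.} Here $g=\ell^3\sum_r|w-r|^{-3}$. The first run of consecutive poles has $\delta_n-1$ elements, counted with multiplicity. With $Q=\min(n,\delta_n-1)$, at least $\min(Q,\lfloor\ell\rfloor+1)$ points $r$ on one side of $w$ lie within $2\ell$ of it. If $\ell\ge Q$, then $g\gtrsim Q$ and we are done. Otherwise $g\gtrsim\ell$, and the common value $S$ of the sums in \eqref{bal} is at least $(\ell^{-1}+\ell^{-2})/8$. Since $S\le(\alpha_n-w)^{-1}+(\alpha_n-w)^{-2}$, we get $\alpha_n-w\le8\ell$. Hence $\alpha_n-\beta\le9(w-\beta)$ for all poles, and $1/g\lesssim1/\ell\lesssim S\le81\Delta^-$.
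\end{proof}

\subsection{Proof of Theorem \ref{T3} $\mathtt{(iii)}$}
In this subsection $\nu=2$. The main step is the following lemma, proved at the end.

\begin{lemma}\label{mgf}
If $g\ge C$, then for real $|h|\le c$,
\[
\frac d{dh}\log\E e^{hN(x)}=n-\kappa(x)+\frac h{2\pi^2}\log g+O(1).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T3} $\mathtt{(iii)}$]
Take $x=x_k$. By Lemma \ref{size}, $g\gtrsim1/\gamma_k\to\infty$. By \eqref{fac}, \eqref{Hloc} and Rouch\'e's theorem, for $|x'-x|\le cg/\ell$ the root $w(x')$ exists, its strength is $\asymp g$, and
\begin{equation}\label{stab}
w(x')=w+O(\ell^2|x'-x|/g).
\end{equation}
Put $\varsigma^2=(\log g)/(2\pi^2)$ and $x'=x+\xi\varsigma/\rho_k$. Then $\kappa(x')=k-\xi\varsigma+o(\varsigma)$. Integrating Lemma \ref{mgf} at $x'$ shows that the moment generating function of $(N(x')-n+\kappa(x'))/\varsigma$ converges to that of the standard normal law. Therefore
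\[
\PP(\lambda_k\le x')=\PP(N(x')\ge n+1-k)\to\Phi(\xi).
\]

It remains to show $\gamma_k\lesssim1/g$, so that $\log g\sim\log(1/\gamma_k)$. By \eqref{stab}, $\rho$ has mass $\gtrsim g$ on each side of $x$, and hence $g\lesssim d_k$. If $S$ is the common value in \eqref{bal}, then $g\le\ell^2S\le1+\pi\ell$, which implies $S\lesssim1/g$. Put $d'=n+1-k$. As $\alpha_k-\beta\ge d'$ for every pole, it suffices to show that all but $O(d')$ poles satisfy $|w-\beta|\lesssim\alpha_k-\beta$.

Let $D=|w-z_*|$ and $u=\Re w$. The inequality holds for $\beta\le z_*-D/2$, and it holds for all poles if $D\lesssim d'$. If $u-z_*\le\ell$, Lemma \ref{index} at $y=\min(u,z_*)-\ell$ shows that only $O(d')$ poles exceed $z_*-D/2$. If $u-z_*>\ell$, the same lemma at $y=u$ gives $\min(n,D)\lesssim d'$. This settles the case $D\le2n$. For $D>2n$ we have $S\le4n/D^2$, so at most $9n\lesssim d'$ poles exceed $z_*-D/2$.
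\end{proof}

\begin{proof}[Proof of Lemma \ref{mgf}]
Put $a=e^h-1$. Adding a constant to $F$, we may assume that $\Re F(w)=0$. Let $\C_0$ be the contour in \eqref{G}, and write $[y,y']$ for the determinant of two vectors in $\mathbb C^2$.

\emph{Step 1: a differential identity.} Let $\mathsf c$ be the diagonal matrix of the residues of $e^{-F}$ at the $\alpha_j$, and let
\[
\mathsf m_{jl}=\oint_{\C_0}\frac{e^{F(s)}}{(s-\alpha_j)(s-\alpha_l)}\dd s,\qquad\mathsf v_j=\oint_{\C_0}\frac{e^{F(s)}}{s-\alpha_j}\dd s.
\]
By \eqref{G}, $\E e^{hN(x)}=\det(1-a\mathsf c\mathsf m)$, which is positive. So the symmetric matrix $\mathsf T=(\mathsf c^{-1}-a\mathsf m)^{-1}$ exists, and $\partial_a\log\E e^{hN(x)}=-\operatorname{tr}\mathsf T\mathsf m$. With the standard basis $\mathbf e_1,\mathbf e_2$, put $P_j=a(\mathsf T\mathsf v)_j\mathbf e_1+(\mathsf T\mathbf 1)_j\mathbf e_2$. Define rational functions, the second for $z$ outside $\C_0$, by
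\[
y_1(z)=\mathbf e_1+\sum_j\frac{P_j}{z-\alpha_j},\qquad y_2(z)=\mathbf e_2+a\oint_{\C_0}\frac{e^{F(s)}y_1(s)}{s-z}\dd s.
\]
From $(\alpha_j-\alpha_l)\mathsf m_{jl}=\mathsf v_j-\mathsf v_l$ we get $(\alpha_j-\alpha_l)\mathsf T_{jl}=[P_j,P_l]$. Also $\sum_j\mathsf T_{jl}=[\mathbf e_1,P_l]$. Hence
\[
-[y_1,y_1'](s)=\sum_{j,l}\frac{\mathsf T_{jl}}{(s-\alpha_l)^2}\Big(1+\frac{\alpha_j-\alpha_l}{s-\alpha_j}\Big)=\sum_{j,l}\frac{\mathsf T_{jl}}{(s-\alpha_j)(s-\alpha_l)},
\]
and so
\begin{equation}\label{DI}
\frac d{dh}\log\E e^{hN(x)}=e^h\oint_{\C_0}e^F[y_1,y_1']\dd s.
\end{equation}
The definition of $\mathsf T$ says that $P_j=\mathsf c_{jj}y_2(\alpha_j)$. It follows that
\[
\tilde y_1=y_1-e^{-F}y_2,\qquad\tilde y_2=y_2+ae^Fy_1
\]
are entire. The rational function $[y_1,y_2]=[\tilde y_1,y_2]=[y_1,\tilde y_2]$ has no pole, so it equals $1$. Thus
\begin{equation}\label{rel}
[\tilde y_1,\tilde y_2]=e^h,\qquad e^hy_1=\tilde y_1+e^{-F}\tilde y_2,\qquad e^hy_2=\tilde y_2-ae^F\tilde y_1.
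\end{equation}

\emph{Step 2: bounds.} Take the bulk contours $\C$ and $\Sigma$ used in \eqref{split}. Let $\Gamma_0$ be the arc from $\bar w$ to $w$ through $z_*$, formed by the common boundary of $\Omega_3,\Omega_4$ and its mirror image. It lies inside both contours. The proof of Lemma \ref{cont}(b) applies with $\Gamma_0\cap\mathbb C_+$ as one of the two curves. Along horizontal and vertical lines, the derivative of $\Im\Psi$ is rational of bounded degree. So almost every such line meets $\Gamma_0$ in $O(1)$ points, and $\Gamma_0$ has length $O(\varrho)$ in any disc of radius $\varrho$.

For $j=3,4$ let $\chi_j(z)=((z-w)/(z-\bar w))^{h/(2\pi i)}$, cut along $\widehat\Gamma_j$ and equal to $1$ at infinity. When the cut is directed from $\bar w$ to $w$, the left boundary value is $e^h$ times the right one. We have $|\chi_j|\asymp1$. Indeed, $2\Psi(z)/(z-w)^2$ is an average of values of $(\zeta-\bar w)/(\zeta-z_*)$, which lie in a half-plane not containing $0$. So $\arg(z-w)$ varies by at most $\pi$ in each sector.

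Let $U_1$ be $\chi_3y_1$ outside $\Sigma$ and $\chi_3\tilde y_1$ inside. Let $U_2$ be $y_2/\chi_4$ outside $\C$ and $\tilde y_2/\chi_4$ inside. These functions are bounded, and tend to $\mathbf e_1$ and $\mathbf e_2$ at infinity. Their jumps on $\widehat\Gamma_1,\widehat\Gamma_2$ are read off from the definitions of $\tilde y_j$, and those on $\widehat\Gamma_3,\widehat\Gamma_4$ from \eqref{rel}. With inner boundary values of $\chi_j$, Cauchy's formula gives
\begin{equation}\label{IE}
U_1(z)=\mathbf e_1+\int_\Sigma\frac{\chi_3\chi_4e^{-F}U_2}{z-t}\dd t,\qquad U_2(z)=\mathbf e_2+a\int_\C\frac{e^FU_1}{\chi_3\chi_4\,(s-z)}\dd s.
\end{equation}
Put $\ell_0=\ell/\sqrt g$ and $q(z)=\operatorname{dist}(z,\{w,\bar w\})/\ell_0$. Let $Q_1$ be the supremum of $|U_1|/(1+q^{-1/4})$ on $\C$, and $Q_2$ that of $|U_2|/(1+q^{-1/4})$ on $\Sigma$. Lemma \ref{cont} and the inequality
\[
\int_0^\infty\frac{e^{-ct}(1+t^{-1/4})}{q+t}\,dt\lesssim q^{-1/4}
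\]
give $Q_1\le1+CQ_2$ and $Q_2\le1+C|a|Q_1$. For small $|h|$ it follows that $Q_1,Q_2\lesssim1$. Inserting this in \eqref{IE}, we obtain for $q\ge1$
\begin{equation}\label{Ub}
|U_j|\lesssim1,\qquad|U_j'|\lesssim\ell_0^{-1}q^{-2},
\end{equation}
on $\C\cup\Gamma_0$ for $j=1$, and on $\Sigma\cup\Gamma_0$ for $j=2$.

By \eqref{IE} and Fubini's theorem, the area means of $|U_1|$ and $|U_2|$ over the two discs $\{q\le2\}$ are $O(1)$. There $|e^F|\asymp1$, so each of $y_j,\tilde y_j$ is a combination of $U_1,U_2$ with bounded coefficients. These four functions are holomorphic in the discs. Hence on $\{q\le1\}$ they are $O(1)$, and their derivatives are $O(1/\ell_0)$.

\emph{Step 3: evaluation.} Deform $\C_0$ in \eqref{DI} to $\widehat\Gamma_2\cup\Gamma_0$. On $\widehat\Gamma_2$ we have $[y_1,y_1']=\chi_3^{-2}[U_1,U_1']=O(1/\ell_0)$ and $\int|e^F||ds|\lesssim\ell_0$. So this part is $O(1)$. On $\Gamma_0$, \eqref{rel} gives
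\[
e^{2h}e^F[y_1,y_1']=e^F[\tilde y_1,\tilde y_1']+e^{-F}[\tilde y_2,\tilde y_2']+2[\tilde y_2,\tilde y_1']-e^hF'.
\]
The first two terms can be moved to $\widehat\Gamma_4$ and $\widehat\Gamma_3$, respectively, without crossing a pole. There they contribute $O(1)$ in the same way. For the last term, $\Im F(z_*+i0)=\pi n$ gives $-\int_{\Gamma_0}F'\dd s=n-\kappa(x)$. The third term contributes $O(1)$ on $\{q\le1\}$. On the rest of $\Gamma_0$, by \eqref{rel} and \eqref{Ub},
\[
[\tilde y_2,\tilde y_1']=e^h\chi_3'/\chi_3+O(\ell_0^{-1}q^{-2}).
\]
The error integrates to $O(1)$, by the bound on the length of $\Gamma_0$. Finally,
\[
\int_{\Gamma_0\cap\{q\ge1\}}\frac{\chi_3'}{\chi_3}\dd s=\frac h{(2\pi i)^2}\big(-\log g+O(1)\big)=\frac h{4\pi^2}\log g+O(1).
\]
Collecting the terms in \eqref{DI} proves the lemma.
\end{proof}

\end{document}
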